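# VARIABLE SELECTION IN NONPARAMETRIC REGRESSION WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Consider a nonparametric regression with continuous covariates in $[0,1]$, finitely many of them relevant, and errors independent of the covariates. We show that the relevant covariates can be identified consistently with no smoothness assumption. It is enough that the regression function be bounded and that the density of the first $d$ covariates lie between $a^d$ and $b^d$ for some $a,b>0$. The error law is unknown and arbitrary. When bounds on the regression function and on the conditional densities of the covariates are known, an explicit criterion controls false selections in finite samples and allows exponentially many candidates.

We also find where consistency ends. If the regression function or the error is required to have tails $\exp(-c|u|^p)$, and the log design density to have tails $\exp(-c|u|^q)$ with $q>1$, then consistent selection is possible if and only if $1/p+1/q<1$. For an unrestricted regression function and the above density bounds, it is possible with normal errors of unknown scale and impossible with logistic errors of unknown scale.

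*AMS subject classifications.* Primary 62G08; secondary 62G10, 62G20.
*Key words and phrases.* Conditional independence, cross-validation, model selection, universal consistency.

**1. Introduction.** This paper asks when the number of covariates in a nonparametric regression can be estimated at all. Zhang [18] proved that cross-validation estimates it consistently when the regression function and the design density have a little more than two derivatives. He attributed the contrast with linear regression to the infinite dimension of the model. Since Stone [14], it has been known that the regression function itself can be estimated consistently without smoothness. It is natural to look for a corresponding theorem on selection.

Later work has mostly sought more candidate covariates or weaker signals; see Lafferty and Wasserman [9], Comminges and Dalalyan [5] and Lundborg, Kim, Shah and Samworth [11]. As far as we know, the available guarantees against selecting a redundant covariate rest on smoothness or shape restrictions, or on special knowledge of the design, as in Candès, Fan, Janson and Lv [4]. Measures of conditional dependence can be estimated without such assumptions (Azadkia and Chatterjee [2]), but a consistent estimate of a number does not tell us whether that number is zero.

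The general theory is in fact discouraging. Shah and Peters [13] showed that a test of conditional independence which is valid for all absolutely continuous laws has no power. Boeken, Skapinakis, Genin and Mooij [3] ruled out even pointwise consistency for tests based on finite-precision measurements. The obstacle is that the regression function may oscillate in one covariate on a scale too fine for the sample, while the design ties these oscillations to a second covariate. The second covariate then appears to matter. Rough designs of this kind also slow down variance estimation (Aronow and Lopatto [1]).

We will see that this obstacle defeats selection by prediction error, but can be overcome within the model of [18]. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid copies of $(X,Y)$, where $X=(X(1),X(2),\dots)\in[0,1]^\infty$ and

$$Y=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X.\tag{1.1}$$

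The function $m$ is measurable and depends on finitely many coordinates. The first $d$ covariates have an unknown density $f_d$, positive almost everywhere. No moments are assumed, and $m$ is determined up to an additive constant. Let $S$ be the smallest set of coordinates of which $m$ is almost everywhere a function, and let $d_0=\max S$, with $\max\emptyset=0$. A finite list of covariates is covered by appending independent uniform ones.

The idea is easiest to see when $Y$ has all exponential moments. Take two boxes $A,A'$ in the covariate space which differ only in their $j$th side. The error cancels from the ratio

$$\mathbf E[e^{TY}\mid X\in A]\big/\mathbf E[e^{TY}\mid X\in A'].$$

If $j\notin S$, bounds on the design bound this ratio uniformly in $T$, however rough $m$ may be. If $j\in S$, small boxes and a large $T$ make it arbitrarily large. Characteristic functions and analytic continuation will remove the need for moments.

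Several ingredients have earlier sources. That the tails of a response can overcome a bounded hidden bias, with normal and logistic errors behaving differently, is known in the sensitivity analysis of observational studies (Rosenbaum [12], Howard and Pimentel [8]). Cancelling an unknown convolution factor by crossing two outputs is a device from blind channel identification (Xu, Liu, Tong and Kailath [17]). The link between consistency and topology goes back to Le Cam and Schwartz [10], Donoho [7] and Dembo and Peres [6].

Section 2 gives an explicit rule for the case of known bounds, with its consistency and the optimal size of a detectable effect. Section 3 removes the need to know the bounds and determines which tail conditions permit consistency. Section 4 discusses limitations. The longer proofs are in the Appendix.

**2. Consistency of cross-convolution.** In this section $M>0$ and $0<a<1<b$ are known, and we assume the following.

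(A) $|m|\le M$.

(B) The conditional density of each $X(j)$, given any finite set of other covariates, lies between $a$ and $b$.

For a finite list of covariates, (B) holds with suitable constants whenever the joint density is bounded above and away from zero. It also holds for a Markov chain whose initial and transition densities are uniformly bounded in this way.

A *box* is a product $A=\prod_j I_j$ of dyadic intervals, all but finitely many of length one. Two boxes are *$j$-neighbors* if they differ only in the $j$th side. Put

$$\ell(A)=2\sum_{j:\,|I_j|<1}\log(2j/|I_j|).$$

There are $2^l$ dyadic intervals of length $2^{-l}$, so

$$\sum_A e^{-\ell(A)}=\prod_{j\ge1}\Big(1+\frac1{4j^2}\Big)<2.\tag{2.1}$$

Let $\varphi_A(t)=\mathbf E[e^{itY}\mid X\in A]$. We write $\hat\nu$ for the characteristic function of a law $\nu$, and $\|\cdot\|$ for the norm of $L_2[0,1]$. With $\Gamma=(b/a)^2$, define the *cross-convolution criterion*

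$$\Delta(A,A')=\inf_{\nu,\nu'}\|\varphi_A\hat\nu'-\varphi_{A'}\hat\nu\|,\tag{2.2}$$

where the infimum is over probability laws $\nu,\nu'$ on $[-M,M]$ with $\nu\le\Gamma\nu'$. This is a convex minimization.

Let $\varphi_\varepsilon$ be the characteristic function of the error. Choose $t_0\in(0,1]$ with $|\varphi_\varepsilon|\ge1/2$ on $[0,t_0]$. Such a number always exists, and the rule does not use it.

LEMMA 1. *Assume* (A) *and* (B)*, and let $A,A'$ be $j$-neighbors.*

(i) *If $j\notin S$, then $\Delta(A,A')=0$.*

(ii) *If, for some $T\ge2$,*

$$\mathbf E[e^{Tm(X)}\mid X\in A]\ge2\Gamma\,\mathbf E[e^{Tm(X)}\mid X\in A'],\tag{2.3}$$

*then $\Delta(A,A')\ge\exp(-CT\log T)$, where $C$ depends only on $M$ and $t_0$.*

PROOF. Let $X^-$ collect the coordinates other than $j$ which belong to $S$ or are restricted by $A$. Let $B$ be the box obtained by freeing the $j$th side of $A$. The law of $X^-$ given $X\in A$ has density

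$$\mathbf P\{X(j)\in I_j\mid X^-\}\big/\mathbf P\{X(j)\in I_j\mid X\in B\}\in[a/b,\,b/a]$$

with respect to its law given $X\in B$. The same bounds hold for $A'$. Hence

$$\Gamma^{-1}\mathcal L(X^-\mid A')\le\mathcal L(X^-\mid A)\le\Gamma\mathcal L(X^-\mid A').\tag{2.4}$$

Let $\pi,\pi'$ be the laws of $m(X)$ given $X\in A$ and $X\in A'$. Then $\varphi_A=\varphi_\varepsilon\hat\pi$ and $\varphi_{A'}=\varphi_\varepsilon\hat\pi'$. If $j\notin S$, (2.4) gives $\pi\le\Gamma\pi'$, and the choice $(\nu,\nu')=(\pi,\pi')$ proves (i). For (ii), see the Appendix. □

THE SELECTION RULE. Let $n_A$ be the number of $X_i$ in $A$, and let $\varphi_{A,n}$ be the empirical characteristic function of the corresponding responses. Define $\hat\Delta_n$ by using these functions in (2.2). Put

$$e_n(A)=n_A^{-1/2}\Big(1+\sqrt{2\ell(A)+2\log(2n^2)}\Big).$$

Let $\hat S_n$ consist of those $j$ for which some $j$-neighbors $A,A'$, both containing observations, satisfy

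$$\hat\Delta_n(A,A')>e_n(A)+e_n(A').$$

Since $\hat\Delta_n\le2$, only the finitely many boxes with $\ell(A)\le2n$ need be examined.

THEOREM 1. *Assume* (A) *and* (B)*, with an arbitrary error law.*

(i) *For every $n$, $\mathbf P(\hat S_n\subseteq S)\ge1-n^{-2}$.*

(ii) *Let $S=\{j_1,\dots,j_s\}$ be nonempty. There is a $\delta>0$, depending only on $M$, $\Gamma$ and the law of $(X(j_1),\dots,X(j_s),Y)$, such that*

$$\mathbf P(\hat S_n=S)\ge1-2n^{-2}\qquad\text{whenever }\log(2nd_0)\le\delta n.$$

*In particular, under a fixed law, almost surely $\hat S_n=S$ for all large $n$.*

PROOF. Condition on the set of indices $i$ with $X_i\in A$. Then $\|\varphi_{A,n}-\varphi_A\|$ has mean at most $n_A^{-1/2}$, and changing one response changes it by at most $2/n_A$. By the bounded differences inequality, it exceeds $e_n(A)$ with probability at most $e^{-\ell(A)}/(2n^2)$. By (2.1) and $|\hat\nu|,|\hat\nu'|\le1$, with probability at least $1-n^{-2}$,

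$$|\hat\Delta_n(A,A')-\Delta(A,A')|\le e_n(A)+e_n(A')\tag{2.5}$$

for all boxes containing observations. Lemma 1(i) now gives (i).

Let $j\in S$. For some $\theta>0$, the pairs $x,x'\in[0,1]^S$ which differ only in coordinate $j$ and satisfy $m(x)-m(x')\ge\theta$ form a set of positive Lebesgue measure in $[0,1]^{s+1}$. Fix $T\ge2$ with $e^{T\theta}>2\Gamma$.

Let $A_k(x)$ be the box containing $x$ with sides of length $2^{-k}$ in the coordinates of $S$ and no other restrictions. By martingale convergence,

$$\mathbf E[e^{Tm(X)}\mid X\in A_k(x)]\to e^{Tm(x)}$$

for almost every $x$. Choose a pair $x,x'$ as above at which both limits hold. For a large $k$, the $j$-neighbors $A=A_k(x)$ and $A'=A_k(x')$ satisfy (2.3), so $\Delta(A,A')>0$.

This produces $2s$ boxes. Their probabilities and the values of $\Delta$ do not depend on the positions $j_1,\dots,j_s$ or on the other covariates. They satisfy $\ell(A)\le2s\log d_0+C$, with $C$ equally independent of these. Also, $n_A\ge n\mathbf P(X\in A)/2$ except with probability $\exp\{-n\mathbf P(X\in A)/8\}$.

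If $\delta$ is small and $\log(2nd_0)\le\delta n$, these exceptional probabilities sum to at most $n^{-2}$. Outside the exceptional events, $2\{e_n(A)+e_n(A')\}<\Delta(A,A')$ for all $s$ pairs. Thus (2.5) gives (ii). The last assertion follows from the Borel–Cantelli lemma. □

A fixed set of relevant covariates may therefore be hidden among exponentially many dependent candidates, in any order. Exponential growth is the most that is possible even for smooth functions [5].

The lack of smoothness does affect the size of a detectable effect. Say that covariate $j$ has *effect $\theta$* on the $j$-neighbors $A,A'$ if $m(x)\ge m(x')+\theta$ whenever $x\in A$ and $x'\in A'$ differ only in coordinate $j$. Put $\rho_n=\log\log n/\log n$.

THEOREM 2. *Fix $\sigma>0$, and let $\mathcal P$ be the set of laws satisfying* (1.1), (A), (B) *and $\operatorname{Var}\varepsilon\le\sigma^2$. There are $C_1,c_1>0$, depending only on $M,a,b,\sigma$, with the following properties.*

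(i) *For all large $n$, uniformly over $\mathcal P$ and $j$, we have $\mathbf P(j\in\hat S_n)\ge1-2n^{-2}$ whenever covariate $j$ has effect $C_1\rho_n$ on two $j$-neighbors, each with probability at least $n^{-1/4}$ and with $\ell\le n^{1/4}$.*

(ii) *For large $n$ there are laws $P_n\in\mathcal P$ with $m(x)=\theta_n1\{x(2)\ge1/2\}$ and $\theta_n\ge c_1\rho_n$ such that every rule $\tilde S_n$ satisfies*

$$\liminf_{n\to\infty}\Big[P_n(2\notin\tilde S_n)+\sup_{Q\in\mathcal P:\,2\notin S}Q(2\in\tilde S_n)\Big]\ge1.$$

*This remains true if only normal errors are allowed.*

PROOF. For (i), let $u(X^-)$ be the essential supremum of $m$ as coordinate $j$ ranges over the $j$th side of $A'$. Almost surely, $m\ge u+\theta$ on $A$ and $m\le u$ on $A'$. By (2.4), the ratio of the expectations in (2.3) is at least $e^{T\theta}/\Gamma$. So (2.3) holds with $T=\theta^{-1}\log(2\Gamma^2)$.

We may take $t_0=\min(1,1/\sigma)$. For $\theta=C_1\rho_n$ and large $n$, we have $2\le T\le\log n$, whence $T\log T\le C_1^{-1}\log(2\Gamma^2)\log n$. If $C_1$ is large, Lemma 1 gives $\Delta(A,A')\ge n^{-1/8}$. Except with probability $2\exp(-n^{3/4}/8)$, both $e_n(A)$ and $e_n(A')$ are $O(n^{-1/4})$. Now apply (2.5). For (ii), see the Appendix. □

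The rate $\rho_n$ is slow, but neither it nor $C_1$ depends on the number of relevant covariates.

**3. The limits of consistency.** We now drop (A) and (B). For $0\le p<\infty$, write $\xi\in\Psi_p$ if $\mathbf E\exp(c|\xi|^p)<\infty$ for some $c>0$. Thus $\Psi_0$ imposes no restriction. Let $\Psi_\infty$ be the bounded variables. For $p\ge1$ we use the norm

$$\|\xi\|_{\psi_p}=\inf\{K>0:\mathbf E\exp(|\xi/K|^p)\le2\},$$

read as the essential supremum norm when $p=\infty$.

For $0\le p,p'\le\infty$ and $1<q\le\infty$, let $\mathcal M=\mathcal M(p,p',q)$ be the set of laws of the form (1.1) which satisfy the following.

(C) $m(X)\in\Psi_p$ and $\varepsilon\in\Psi_{p'}$.

(D) $\sup_d d^{-1}\|\log f_d\|_{\psi_q}<\infty$, the norm being taken under Lebesgue measure on $[0,1]^d$.

None of the constants involved is known. For $q=\infty$, (D) says that $a^d\le f_d\le b^d$ for some $a,b>0$, which is the density bound assumed in [18]. Put $q^*=q/(q-1)$, with $q^*=1$ if $q=\infty$.

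THEOREM 3. (i) *If $\max(p,p')>q^*$, there is a rule $\tilde S_n$ such that, under every law in $\mathcal M$, almost surely $\tilde S_n=S$ for all large $n$.*

(ii) *If $\max(p,p')\le q^*$, no estimate of $d_0$ is consistent in probability over $\mathcal M$, even when it is known that $d_0\le2$. For $q=2$, this remains true if the errors are known to be normal.*

Part (ii) is proved in the Appendix. For (i), lowering an exponent enlarges $\mathcal M$, so we may take all three exponents finite while keeping the strict inequality. Young's inequality and Chernoff's bound show that

$$\xi\in\Psi_q\iff\text{for some }L,\quad \mathbf Ee^{t\xi}\le\exp(L|t|^{q^*})\ \text{ for all integers }t.\tag{3.1}$$

For $K=1,2,\dots$, let $\mathcal C_K$ consist of the laws in $\mathcal M$ such that

$$\int f_d^{\,t}\le\exp\{K(d|t|)^{q^*}\}\qquad\text{for all }d\text{ and all integers }t.\tag{3.2}$$

If $p>q^*$, we also require $\|m(X)\|_{\psi_p}\le K$ for some choice of the additive constant in $m$. By (C), (D) and Young's inequality, $\bigcup_K\mathcal C_K=\mathcal M$. For a finite set $J$, let $\mathcal C_{K,J}$ consist of the laws in $\mathcal C_K$ with $S\subseteq J$.

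The next lemma says that, within the model, a relevant covariate cannot be created by passing to a limit.

LEMMA 2. *If the exponents are finite and $\max(p,p')>q^*$, then $\mathcal C_K$ and $\mathcal C_{K,J}$ are closed in $\mathcal M$ under weak convergence.*

PROOF. See the Appendix. □

PROOF OF THEOREM 3(i). Choose continuous functions $u_l$, with $|u_l|\le1$, which determine weak convergence on $[0,1]^\infty\times\mathbb R$. Put

$$\varrho(P,Q)=\sum_{l\ge1}2^{-l}|Pu_l-Qu_l|.$$

If $\mathbb P_n$ is the empirical law of a sample from $P$, then $\mathbf E\varrho(\mathbb P_n,P)^4=O(n^{-2})$. Hence almost surely $\varrho(\mathbb P_n,P)\le n^{-1/5}$ for all large $n$.

Call a class *acceptable* if its distance from $\mathbb P_n$ is at most $n^{-1/5}$. A class containing $P$ is eventually acceptable. By Lemma 2, a class $\mathcal C_K$ or $\mathcal C_{K,J}$ which does not contain $P$ is at positive distance from it, and so is eventually unacceptable.

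Order the finite sets $J$ by $\sum_{j\in J}2^j$. Let $\tilde K$ be the first $K$ with $\mathcal C_K$ acceptable, and let $\tilde S_n$ be the first $J$ with $\mathcal C_{\tilde K,J}$ acceptable. If either search fails, take $\tilde S_n=\emptyset$. Eventually $\tilde K$ is the first $K$ with $P\in\mathcal C_K$. Only finitely many sets precede $S$ and none of them contains $S$, so eventually $\tilde S_n=S$. □

EXAMPLE 1. Take $p=q=\infty$ and $p'=0$. If $m$ is bounded and $a^d\le f_d\le b^d$, then $S$ is consistently estimable whatever the error law, with no knowledge of the bounds. The smoothness, the error moments and the prior ordering of the covariates used in [18] can all be dropped.

EXAMPLE 2. Suppose the errors are normal with unknown variance and $m$ is unrestricted. Under (D), consistent selection is possible if and only if $q>2$. The failure for $q<2$ follows from that for $q=2$.

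The next result shows that neither the bound on $m$ nor the lower bound on the density can simply be deleted from Example 1.

THEOREM 4. *With two candidate covariates, no estimate of $d_0$ is consistent over either of the following classes of laws* (1.1):

(i) *$m$ is square integrable, $1/2\le f_2\le2$, and the errors are logistic with unknown scale;*

(ii) *$|m|\le1$, $0<f_2\le2$, and the errors are standard normal.*

PROOF. See the Appendix. □

It remains to consider the independence of the errors. Fix an error law $\mu$ with a density and a finite mean. Let $\mathcal A$ be the set of laws with two candidate covariates such that:

- $f_2$ is infinitely differentiable and $1/2\le f_2\le2$;
- $\mathbf E(Y\mid X)=u(X(1))+\theta X(2)$, with $u$ infinitely differentiable and $\theta>0$;
- $Y$ is a bounded variable plus an independent error of law $\mu$.

These laws need not satisfy (1.1).

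THEOREM 5. *Suppose $\mathbf P(\hat d_n\ge2)\to1$ under every law in $\mathcal A$. Then there is a law* (1.1) *with error law $\mu$, continuous $m$, continuous $f_2\in[1/2,2]$ and $d_0=1$, under which $\limsup_n\mathbf P(\hat d_n\ge2)=1$.*

PROOF. See the Appendix. □

So independence cannot be weakened to $\mathbf E(\varepsilon\mid X)=0$. Theorem 5 also applies to the minimizer of any criterion which consistently estimates the prediction errors of the competing models under the smooth laws in $\mathcal A$. This is the property by which cross-validation avoids underfitting. Every such rule overfits, along a subsequence, at some law for which the rule of Theorem 3 is consistent.

**4. Discussion.** In the smooth setting of [18], a redundant covariate adds variance and cannot remove enough bias to pay for it. Without smoothness, a redundant covariate can stand in for detail of the relevant ones which the sample has not yet resolved. An infinite model dimension is then not enough for cross-validation. What makes selection possible is that a real effect translates the law of the response, whereas a spurious one only reweights it. The condition $\max(p,p')>q^*$ marks the range in which the two can be told apart.

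Our aim has been to decide what is possible, and no computational efficiency is claimed. The rule of Section 2 solves a convex problem for each of a very large number of pairs of boxes, and the rule of Section 3 is less explicit. Theorem 2 shows that any rule with uniform protection against false selection needs very large samples to find small effects.

We have also assumed a product support and a finite set $S$. For finitely many covariates with a positive continuous density on Euclidean space, one can discard the observations outside a fixed cube. The results then concern the restriction of $m$ to that cube. The case $d_0=\infty$ is not treated.

## APPENDIX

PROOF OF LEMMA 1(ii). Take any pair $\nu\le\Gamma\nu'$ allowed in (2.2), and put $G=\hat\pi\hat\nu'-\hat\pi'\hat\nu$. This is the Fourier transform of a signed measure on $[-2M,2M]$ of total variation at most 2, so it is entire. By (2.3),

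$$G(-iT)\ge(2\Gamma-\Gamma)\int e^{Tw}\pi'(dw)\int e^{Tw}\nu'(dw)\ge e^{-2MT}.$$

Let $G_k$ be the Taylor polynomial of $G$ at zero of degree $k-1$. If $k\ge4M|\zeta|$, then

$$|G(\zeta)-G_k(\zeta)|\le2\sum_{l\ge k}\frac{(2M|\zeta|)^l}{l!}\le4\Big(\frac{2eM|\zeta|}{k}\Big)^k.\tag{A.1}$$

Let $\|\cdot\|_*$ denote the root mean square over $[0,t_0]$. The polynomials $\sqrt{2l+1}\,L_l(2\zeta/t_0-1)$, where $L_l$ is the Legendre polynomial, are orthonormal for this norm. Laplace's integral gives $|L_l(v)|\le(2|v|+1)^l$ for complex $v$. Expanding $G_k$ and using the Cauchy–Schwarz inequality,

$$|G_k(-iT)|\le k(6T/t_0)^k\|G_k\|_*\le(12T/t_0)^k\|G_k\|_*.$$

Take $k=\lceil24e^2MT\rceil+3$. Applying (A.1) at $-iT$ and on $[0,t_0]$ yields

$$e^{-2MT}\le(12T/t_0)^k\|G\|_*+8(24eMT/k)^k.$$

The last term is at most $8e^{-k}\le e^{-2MT}/2$. Therefore

$$\|\varphi_A\hat\nu'-\varphi_{A'}\hat\nu\|=\|\varphi_\varepsilon G\|\ge\frac{\sqrt{t_0}}2\|G\|_*\ge\frac{\sqrt{t_0}}4\,e^{-2MT}\Big(\frac{t_0}{12T}\Big)^k.$$

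This is at least $\exp(-CT\log T)$, uniformly in $\nu,\nu'$. □

PROOF OF LEMMA 2. We use the following fact. For $t>1$, the quantity $\int(d\Pi/d\Lambda)^t\,d\Lambda$, taken as infinite unless $\Pi\ll\Lambda$, is jointly lower semicontinuous under weak convergence of probability laws $\Pi,\Lambda$ on a Polish space (van Erven and Harremoës [15], Theorem 19). For equivalent laws and $t\le-1$, the same integral equals $\int(d\Lambda/d\Pi)^{1-t}d\Pi$. Hence finite bounds on all integer moments of $d\Pi/d\Lambda$ pass to weak limits, and the limiting laws are equivalent.

Let $P_k\in\mathcal C_K$ converge weakly to $P\in\mathcal M$. Write $m_k,\varepsilon_k$ and $m,\varepsilon$ for their regression functions and errors. Taking $\Lambda$ to be Lebesgue measure shows that $P$ satisfies (3.2).

*Step 1: a variable with light-tailed additive noise.* Suppose first that $p>q^*$, and put $R_k=m_k(X)$, normalized so that $\|R_k\|_{\psi_p}\le K$. Both $R_k$ and $Y$ are tight under $P_k$, and hence so is $\varepsilon_k$. Along a subsequence, $(X,R_k,\varepsilon_k)$ converges in law to some $(X,R,\varepsilon')$. Here $\varepsilon'$ is independent of $(X,R)$, the pair $(X,R+\varepsilon')$ has law $P$, and $\mathbf E\exp(|R/K|^p)\le2$.

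Put $V=R-m(X)$. For almost every $x$ and all real $t$,

$$\mathbf E[e^{itV}\mid X=x]\,\varphi_{\varepsilon'}(t)=\varphi_\varepsilon(t).$$

The first factor is entire for almost every $x$, because $p>1$. Near $t=0$ it equals $\varphi_\varepsilon/\varphi_{\varepsilon'}$. It therefore does not depend on $x$, and $V$ is independent of $X$. By Fubini's theorem, $V\in\Psi_p$, and $\|m(X)+v\|_{\psi_p}\le K$ for some real $v$. Thus $P\in\mathcal C_K$.

If $p\le q^*$, then $P\in\mathcal C_K$ already, and $p'>q^*$. In this case take $R_k=Y$, $R=Y$ and $V=\varepsilon$.

In both cases $(X,R_k)$ converges in law to $(X,m(X)+V)$, where $V$ is independent of $X$ and belongs to $\Psi_{\bar p}$ for some $\bar p>q^*$.

*Step 2: translates of $V$ are comparable.* Now suppose $P_k\in\mathcal C_{K,J}$ for all $k$, but $S\not\subseteq J$ under $P$. Choose $d\ge\max(J\cup S)$. Write $x$ for the coordinates in $J$, and $z$ for the others among the first $d$.

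Let $\Pi_k$ be the law of $(x,z,R_k)$. Let $\Lambda_k$ be the law obtained by making $(x,z)$ uniform and keeping the conditional law of $R_k$. Then $d\Pi_k/d\Lambda_k$ is the design density of $P_k$. Under $\Lambda_k$, $z$ is independent of $(x,R_k)$.

The Cauchy–Schwarz inequality and (3.2) with $t=-1$ give $\Lambda_k(E)^2\le C\,\Pi_k(E)$, so the $\Lambda_k$ are tight. Along a further subsequence, $\Pi_k$ and $\Lambda_k$ converge to

$$\Pi=f_d(x,z)\,dx\,dz\,\nu_{m(x,z)}(dr),\qquad\Lambda=dx\,dz\,\kappa_x(dr),$$

where $\nu_\theta$ is the law of $V+\theta$ and the law $\kappa_x$ does not depend on $z$.

By semicontinuity and (3.1), $\Pi$ and $\Lambda$ are equivalent and $\log(d\Pi/d\Lambda)\in\Psi_q$ under $\Lambda$. By Fubini's theorem, for almost every $(x,z)$,

$$\log(d\nu_{m(x,z)}/d\kappa_x)\in\Psi_q\quad\text{under }\kappa_x.$$

Since $S\not\subseteq J$, there are two such points $(x,z)$ and $(x,z')$ with $\theta=m(x,z)-m(x,z')>0$. Membership of $\Psi_q$ survives a change of measure with a square integrable density, by the Cauchy–Schwarz inequality. Subtracting the two log densities, changing measure to $\nu_{m(x,z')}$ and translating, we obtain

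$$\log(d\nu_\theta/d\nu_0)\in\Psi_q\quad\text{under }\nu_0.$$

*Step 3: the tails forbid this.* By Hölder's inequality and (3.1), for every integer $t\ge2$,

$$\mathbf P(V>u-\theta)\le\exp(Lt^{q^*-1})\,\mathbf P(V>u)^{1-1/t}.$$

If $\mathbf P(V>u)$ vanished for some $u$, iteration would make it vanish for all $u$. So $h(u)=-\log\mathbf P(V>u)$ is finite, and it increases to infinity. For large $u$, the choice $t=\lceil h(u)^{1/q^*}\rceil$ gives $h(u)-h(u-\theta)\le Ch(u)^{1/q}$. Consequently,

$$h(u)^{1/q^*}-h(u-\theta)^{1/q^*}\le\frac{h(u)-h(u-\theta)}{h(u)^{1/q}}\le C.$$

Summing gives $h(u)=O(u^{q^*})$. But $V\in\Psi_{\bar p}$ implies $h(u)\ge cu^{\bar p}-C$, with $\bar p>q^*$. This contradiction proves that $S\subseteq J$. □

The negative results use two more lemmas. From now on $(x,z)$ are the first two covariates, and all others are independent and uniform. Let $Q[g,m,\varepsilon]$ denote the law (1.1) with $f_2$ proportional to $g$. Write $\{Nx\}$ for the fractional part of $Nx$. For a positive integer $N$, the map $(x,z)\mapsto(\{Nx\},z)$ preserves Lebesgue measure.

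We write $Q_N\rightsquigarrow P$ if $Q_N^n(E)\to P^n(E)$ for every $n$ and every Borel set $E$. Convergence in total variation implies this.

LEMMA 3. *Let $g$ and $r$ be positive and square integrable on $[0,1]^2$, with $\int_0^1r(u,z)\,du=1$ for every $z$. Let $m,w$ be measurable on $[0,1]$, and let $\varepsilon$ have a density. Then*

$$Q_N=Q\big[g(x,z)r(\{Nx\},z),\ m(x)+w(\{Nx\}),\ \varepsilon\big]\rightsquigarrow P.$$

*Under $P$, the design density is proportional to $g$ and $Y=m(x)+w(U)+\varepsilon$, where $U$ has conditional density $r(\cdot,z)$ given $X$ and $\varepsilon$ is independent of $(X,U)$.*

PROOF. First let $n=1$. Let $\Phi(x,z,v)$ be the conditional probability of $E$ given $(x,z)$ when $Y=m(x)+v+\varepsilon$. Since $\varepsilon$ has a density, $\Phi$ is uniformly continuous in $v$, uniformly in $(x,z)$. We claim that

$$\iint g(x,z)\,r(\{Nx\},z)\,\Phi(x,z,w(\{Nx\}))\,dx\,dz\to\iiint g(x,z)\,r(u,z)\,\Phi(x,z,w(u))\,du\,dx\,dz.$$

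If $w$ is simple and $r$ is a step function, the left side is a finite sum of integrals $\int\alpha(x)\beta(\{Nx\})\,dx$, with $\alpha$ integrable and $\beta$ bounded. Each tends to $\int\alpha\int\beta$ by Fejér's lemma. In general, approximate $w$ pointwise and $r$ in $L_2$. The Cauchy–Schwarz inequality and preservation of measure make the errors small uniformly in $N$, which proves the claim. Taking $E$ to be the whole space handles the normalizing constants.

For general $n$, write $Q_N^n(E)=\int Q_N^{n-1}(E_\omega)\,Q_N(d\omega)$, where $E_\omega$ is a section of $E$. By induction, the bounded integrands converge pointwise. By Egorov's theorem they converge uniformly outside a set of small $P$-measure. The case $n=1$ completes the proof. □

LEMMA 4. *Suppose laws $Q_0,P_1,Q_1,P_2,\dots$ are constructed in turn. Each $P_k$ may be chosen from a sequence converging to $Q_{k-1}$, and each $Q_k$ from a sequence converging to $P_k$, in the sense of $\rightsquigarrow$. Suppose that, whatever the choices, $P_k^n(\hat d_n\ge2)\to1$ as $n\to\infty$ for each $k$, and $Q_k$ converges in total variation to a law $Q$. Then the choices can be made so that $\limsup_nQ^n(\hat d_n\ge2)=1$.*

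PROOF. We arrange that $Q_k^{n_l}(\hat d_{n_l}\ge2)>1-1/l$ for all $l\le k$. Given $Q_{k-1}$, choose $P_k$ so that it satisfies these strict inequalities for $l<k$. Choose $n_k>n_{k-1}$ so that it satisfies the one for $l=k$ as well. Then choose $Q_k$ so that all $k$ inequalities persist. In the limit, $Q^{n_l}(\hat d_{n_l}\ge2)\ge1-1/l$ for every $l$. □

PROOF OF THEOREM 2(ii). We match moments of a rough mean with those of a normal variable, as Wang, Brown, Cai and Levine [16] do for variance estimation. By rescaling, assume $\sigma^2=2$. Put

$$k=\lceil4/\rho_n\rceil,\qquad\tau=\frac M{2\sqrt k},\qquad\gamma=\frac\eta{\sqrt k},$$

where $\eta\in(0,1)$ is a small constant.

Let $\omega$ be the $k$-point Gauss quadrature law for $N(0,1)$. It is supported in $[-2\sqrt k,2\sqrt k]$ and has the normal moments up to order $2k-1$. Define the Hermite polynomials by $e^{\gamma v-\gamma^2/2}=\sum_l\gamma^lH_l(v)/l!$, and let $R(v)$ be the sum of the terms with $l<k$. Majorizing the series shows that, on the support of $\omega$,

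$$|R(v)-1|\le e^{\gamma|v|+\gamma^2/2}-1\le e^{3\eta}-1.$$

If $\xi$ is standard normal and $F$ is a polynomial of degree less than $k$, then quadrature and orthogonality give

$$\int FR\,d\omega=\mathbf E\,F(\xi)R(\xi)=\mathbf E\,F(\xi+\gamma).$$

So, for small $\eta$, $R\,d\omega$ is a probability law sharing its first $k-1$ moments with $N(\gamma,1)$.

Let $w$ be the quantile function of $\omega$. Put $r(u,z)=1$ for $z<1/2$, and $r(u,z)=R(w(u))$ otherwise. If $\eta$ is small, the laws

$$Q_N=Q[r(\{Nx\},z),\ \tau w(\{Nx\}),\ \xi]$$

belong to $\mathcal P$, and they have $2\notin S$. By Lemma 3, $Q_N\rightsquigarrow P_*$. Under $P_*$ the design is uniform and $Y=\tau W+\xi$, where $W$ has law $\omega$ if $z<1/2$ and law $R\,d\omega$ otherwise.

Define $P_n$ by replacing these two laws of $W$ with $N(0,1)$ and $N(\gamma,1)$. It has the required form, with $\theta_n=\tau\gamma=M\eta/(2k)$ and normal errors of variance $1+\tau^2$. It belongs to $\mathcal P$ for large $n$.

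To compare $P_*$ and $P_n$, expand the normal density as $\phi(y-v)=\phi(y)\sum_lv^lH_l(y)/l!$. We have $\int|H_l|\phi\le\sqrt{l!}$, and $\mathbf E|\xi+v|^l\le2^l\sqrt{l!}$ for $|v|\le1$. The terms with $l<k$ cancel, so the $L_1$ distance between the two laws is at most

$$\sum_{l\ge k}\Big(\frac{M^l}{\sqrt{l!}}+(2\tau)^l\Big)\le4\Big(\frac{eM^2}k\Big)^{k/2}=o(1/n)$$

for large $n$. Hence $\sup_NQ_N^n(2\in\tilde S_n)\ge P_*^n(2\in\tilde S_n)\ge P_n^n(2\in\tilde S_n)-o(1)$. □

PROOF OF THEOREM 3(ii). It suffices to treat the smallest class, $p=p'=q^*$. Suppose $\hat d_n$ is consistent. Let $\xi_0,\xi_1,\dots$ be iid with density proportional to $\exp(-|v|^p)$, and put

$$W_k=2^{-k}\xi_k,\qquad\varepsilon_k=\xi_0+\sum_{l>k}W_l.$$

Then $\varepsilon_k\in\Psi_p$, and $\varepsilon_{k-1}=W_k+\varepsilon_k$ is a sum of independent terms. The law of $\varepsilon_k$ tends to that of $\xi_0$ in total variation. When $q=2$, all these variables are normal.

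Let $\lambda_k$ and $w_k$ be the density and the quantile function of $W_k$. Start with $g_0=1$ and $m_0=0$. For $\theta_k\in(0,1)$ and a positive integer $N_k$, define

$$r_k(u,z)=\frac{\lambda_k(w_k(u)-\theta_kz)}{\lambda_k(w_k(u))},$$

$$g_k=g_{k-1}\,r_k(\{N_kx\},z),\qquad m_k=m_{k-1}+w_k(\{N_kx\}),\tag{A.2}$$

$$P_k=Q[g_{k-1},\,m_{k-1}+\theta_kz,\,\varepsilon_{k-1}],\qquad Q_k=Q[g_k,m_k,\varepsilon_k].$$

The mean value theorem gives $|\log r_k|\le C_k\theta_k(1+|w_k|)^{p-1}$. The last factor belongs to $\Psi_q$, since $(p-1)q=p$ if $q<\infty$, and $p=1$ otherwise. We may therefore restrict $\theta_k$ to be so small that

$$\|\log r_k\|_{\psi_q}\le2^{-k-2}.\tag{A.3}$$

Under Lebesgue measure, $\log g_k$ then converges in $\psi_q$ norm to some $\log g$, and $m_k$ converges in $\psi_p$ norm to a function $m(x)$. Both sequences also converge almost everywhere. Since $q>1$, the $g_k$ are bounded in $L_4$, and so $g_k\to g$ in $L_2$. It follows that $Q_k\to Q=Q[g,m,\xi_0]$ in total variation.

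The laws $P_k$ and $Q$ belong to $\mathcal M$. Indeed, (C) holds because their design densities are square integrable. Condition (D) is clear for $d\ge2$, and follows for $d=1$ from (3.1) and Jensen's inequality.

As $\theta_k\to0$, $P_k\to Q_{k-1}$ in total variation. If $U$ has density $r_k(\cdot,z)$, then $w_k(U)$ has the law of $W_k+\theta_kz$. Lemma 3 therefore gives $Q_k\rightsquigarrow P_k$ as $N_k\to\infty$. Each $P_k$ has $d_0=2$, so Lemma 4 applies. Its conclusion contradicts consistency at $Q$, where $d_0\le1$. □

PROOF OF THEOREM 4. (i) Let $\varepsilon_k$ be logistic with scale $\sigma_k=(1+4^{-k})^{1/2}$. Its characteristic function is $\pi\sigma_kt/\sinh(\pi\sigma_kt)$. The classical formula

$$\int_{-\infty}^\infty\frac{e^{itv}\,dv}{\cosh v+\cos\alpha}=\frac{2\pi\sinh(\alpha t)}{\sin\alpha\,\sinh(\pi t)},\qquad0<\alpha<\pi,$$

shows that $\varepsilon_{k-1}$ has the law of $W_k+\varepsilon_k$, for an independent $W_k$ with density

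$$\lambda_k(v)\propto\{\cosh(v/\sigma_{k-1})+\cos(\pi\sigma_k/\sigma_{k-1})\}^{-1}.$$

Repeat the preceding construction with these variables. The derivative of $\log\lambda_k$ is bounded, so (A.3) can be met with $q=\infty$. All design densities then lie in $[e^{-1/2},e^{1/2}]$. Subtracting variances gives $\mathbf EW_k^2=\pi^24^{-k}$, so $m_k$ converges in $L_2$ and almost everywhere. The error laws converge in total variation to the standard logistic law. Lemmas 3 and 4 apply as before.

(ii) Let $\chi$ equal $-1$ on $[0,1/2)$ and $1$ on $[1/2,1]$, and let $I_k=(2^{-k},2^{1-k}]$. All errors are standard normal. Under $Q_0$, take $f_2=1$ and $m=0$.

Both $P_k$ and $Q_k$ are obtained by changing $Q_{k-1}$ on the strip $x\in I_k$ only. For $P_k$, put $f_2=1$ and $m=\theta_k\chi(z)$ there, with $0<\theta_k\le1$. For $Q_k$, put

$$f_2=1+(1-N_k^{-1})\chi(\{N_kx\})\chi(z),\qquad m=\theta_k\chi(\{N_kx\}).$$

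Clearly $P_k\to Q_{k-1}$ in total variation as $\theta_k\to0$. On the strip, the joint density of $Q_k$ is within $O(1/N_k)$ in $L_1$ of

$$\{1+\chi(\{N_kx\})\chi(z)\}\,\phi(y-\theta_k\chi(z)).$$

Fejér's lemma and the last step of the proof of Lemma 3 give $Q_k\rightsquigarrow P_k$.

The laws $Q_l$ with $l>k$ differ from $Q_k$ only on $\{x\le2^{-k}\}$, which has probability $2^{-k}$. They therefore converge in total variation to a law in the stated class with $d_0=1$. Each $P_k$ is in the class and has $d_0=2$, so Lemma 4 rules out consistency. □

PROOF OF THEOREM 5. Use (A.2), with all errors of law $\mu$ and with

$$w_k(u)=\theta_k\cos2\pi u,\qquad r_k(u,z)=1+\theta_kz\cos2\pi u.$$

Require $0<\theta_k\le2^{-k}$, $N_k>N_{k-1}$ and (A.3) with $q=\infty$. Let $P_k$ be the limit of $Q_k$ as $N_k\to\infty$, given by Lemma 3. Its design density is proportional to $g_{k-1}$, and its regression function is $m_{k-1}(x)+\theta_k^2z/2$ plus a constant. Hence $P_k\in\mathcal A$. Also, $P_k\to Q_{k-1}$ in total variation as $\theta_k\to0$.

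The functions $g_k$ and $m_k$ converge uniformly. So $Q_k$ converges in total variation to a law with a continuous design density in $[1/2,2]$ and with

$$m(x)=\sum_k\theta_k\cos2\pi N_kx.$$

This function is continuous and not constant, so $d_0=1$. Lemma 4 completes the proof. □

## REFERENCES

[1] ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] AZADKIA, M. and CHATTERJEE, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* **49** 3070–3102.

[3] BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. Preprint.

[4] CANDÈS, E., FAN, Y., JANSON, L. and LV, J. (2018). Panning for gold: "Model-X" knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. Ser. B* **80** 551–577.

[5] COMMINGES, L. and DALALYAN, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40** 2667–2696.

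[6] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[7] DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

[8] HOWARD, S. R. and PIMENTEL, S. D. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* **108** 381–396.

[9] LAFFERTY, J. and WASSERMAN, L. (2008). Rodeo: Sparse, greedy nonparametric regression. *Ann. Statist.* **36** 28–63.

[10] LE CAM, L. and SCHWARTZ, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

[11] LUNDBORG, A. R., KIM, I., SHAH, R. D. and SAMWORTH, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* **52** 2851–2878.

[12] ROSENBAUM, P. R. (2010). Design sensitivity and efficiency in observational studies. *J. Amer. Statist. Assoc.* **105** 692–702.

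[13] SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

[14] STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

[15] VAN ERVEN, T. and HARREMOËS, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* **60** 3797–3820.

[16] WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

[17] XU, G., LIU, H., TONG, L. and KAILATH, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.

[18] ZHANG, P. (1991). Variable selection in nonparametric regression with continuous covariates. *Ann. Statist.* **19** 1869–1882.
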